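\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cI}{\mathcal I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cC}{\mathcal C}
\newcommand{\half}{\tfrac12}

\title{Honest Random Forests as Feedback Control of Cross-Tree Noise:\\ The Optimal Rate of Ensemble Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How accurate can a random forest be when its split policy is chosen for the ensemble? Mei, Fan, Leng and Lv posed this as a stochastic-control problem and showed that greedy CART does not solve it. We determine the value of the problem, up to logarithmic factors, for honest forests. These are equally weighted averages of axis-aligned trees, each of which places its splits using one part of the sample and averages another part in its leaves. For regression functions of $s$ variables with H\"older smoothness $\alpha>2$, the best worst-case mean squared error is $n^{-r}$, where
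\[
r=\min\Big\{\frac{2\alpha}{2\alpha+s},\ \frac5{s+4},\ \frac4{s+2}\Big\}.
\]
Honest forests can therefore attain the minimax exponent beyond smoothness two in every dimension. They can do so exactly up to smoothness $5s/(2s-2)$ for $2\le s\le6$, and up to $2s/(s-2)$ for $s\ge6$. In linear models with $s\ge2$, the risk of the best forest is the square of the risk of the best tree. The optimal policy is a feedback rule. Each tree observes the noise in the leaves of other trees and cancels it by randomly omitting some of its own last splits.
\end{abstract}

\section{Introduction}

A random forest averages many randomized regression trees \citep{breiman}. Each tree is grown by a rule that serves that tree alone, although only the average is used for prediction. \citet{mfll} turned this mismatch into a control problem. They treat the split rule as a policy acting on random sets of offered features, and write the mean squared error (MSE) of the forest as a single-tree term plus a cross-tree term. Minimizing this objective over policies is their \emph{ensemble-design problem}. For midpoint trees in a linear model, they give an example of depth two in which a perturbation of greedy CART lowers the objective.

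The example leaves open how low the objective can be driven, and by what kind of policy. Data-driven splits and nonlinear regression functions also lie outside that risk analysis.

We answer these questions for \emph{honest} forests \citep{ai,atw}. We keep the estimator fixed: axis-aligned splits, plain averages in the leaves, and equal weights on the trees. The policy chooses directions, thresholds and depths. The one restriction is that a tree may not look at the observations that it will average. Different trees may average different observations, as in the usual implementations.

Our first main result identifies two obstructions that no honest policy can avoid, even if it knows the regression function. With $s$ informative variables, a single tree has risk at least of order $n^{-2/(s+2)}$, and a forest at least the square of this. For a quadratic function with an oblique ridge, every forest also has risk at least $n^{-5/(s+4)}$, up to a logarithm. The second bound is the stronger one when $s<6$.

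Our second main result is that these two bounds and the classical minimax bound are the only obstructions over H\"older balls. The mechanism can be described informally. Honesty hides from a tree the noise in its own leaves, but not the noise in the leaves of other trees. If a tree declines to separate two neighboring cells of side $h$, their predictions move toward each other by an amount of order $h$. By choosing the probabilities of such omissions, it can offset another tree's noise, provided that this noise, of order $(nh^s)^{-1/2}$, is smaller than $h$. The forest can then use leaves as small as those of an optimal single tree, $h\approx n^{-1/(s+2)}$, and pay only for the squared bias $h^4$ that survives averaging.

The paper makes three contributions.
\begin{itemize}
\item We determine the optimal exponent of honest forests over H\"older balls, for every dimension and every smoothness $\alpha>2$.
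\item We construct a data-driven policy that attains it, on the whole cube and for an unknown design density.
\item In linear models with $s\ge2$ we solve the design problem, up to logarithms, for every number of trees. For large forests, all policies considered by \citet{mfll} miss the optimum by a power of $n$.
\end{itemize}

\subsection{Related works}

Averaging over random partitions is known to reduce bias from first to second order. This goes back to averaged shifted histograms \citep{scott} and was developed for forests by \citet{ag}. Mondrian forests \citep{mgs} and tessellation forests \citep{ot} attain the minimax rate for $\alpha\le2$, away from the boundary in the upper part of that range. Higher smoothness has been reached by changing the estimator, for example with signed combinations of forests \citep{cku} or, in density estimation, with Bayesian tree ensembles \citep{rand}. \citet{vw} obtain minimax rates for greedy forests over a different, spectral class. We know of no earlier result in which an honest forest of plain leaf averages exploits H\"older smoothness beyond two.

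For lower bounds, the closest work is \citet{tay}. They prove the bound $n^{-2/(s+2)}$ for every honest tree in additive models, and our single-tree bound is a direct variant of theirs. \citet{lj} and \citet{klus} give lower bounds for forests with nonadaptive splits. \citet{mfl} expand the risk of forests whose partitions are independent of the data. \citet{xct} show that the stopping rule governs the spatial adaptivity of a single CART tree. Here stopping has a different use, which is to control the dependence between trees.

Several ingredients of our policy have precedents. Training ensemble members to make opposite errors is the aim of negative correlation learning \citep{ly}. Passing one stage's error on to the next resembles sigma-delta quantization \citep{dd}, and we close the loop by backward iteration of random contractions \citep{df}. Moving noise along the solution of a Poisson equation is familiar from planar random matching \citep{ast}. Our adaptive cubes are in the tradition of \citet{bs}, and we count them by polynomial approximation in the manner of \citet{yomdin}.

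Section~\ref{sec:model} formulates the problem and states its value. Section~\ref{sec:lower} presents the two obstructions, and Section~\ref{sec:policy} the feedback policy. Sections~\ref{sec:linear} and~\ref{sec:map} draw the consequences, and Section~\ref{sec:disc} discusses the scope. Proofs are collected in the Supplementary Material.

\section{Model and honest ensemble-design formulation}\label{sec:model}

The sample $\cD=\{(X_i,Y_i)\}_{i\le n}$ consists of independent copies of $(X,Y)$, with $X\in[0,1]^d$ and $Y=\mu(X)+\varepsilon$. The function $\mu$ depends only on the coordinates in $S=\{1,\dots,s\}$, where $1\le s\le d$. We identify functions and sets on $[0,1]^s$ with their extensions to $[0,1]^d$, and write $\|\cdot\|$ for the $L^2$ norm under the law of $X$.

\begin{assumption}\label{ass}
For a constant $\Lambda\ge1$, the vector $X_S$ has a $\Lambda$-Lipschitz density with values in $[1/\Lambda,\Lambda]$, and $\E[e^{u\varepsilon}\mid X]\le e^{\Lambda^2u^2/2}$ for all real $u$.
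\end{assumption}

The H\"older ball $\cH(\alpha,\Lambda)$ consists of the functions on $[0,1]^s$ whose derivatives of order $0,\dots,\lceil\alpha\rceil-1$ are bounded by $\Lambda$, and whose derivatives of order $\lceil\alpha\rceil-1$ are H\"older with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $\Lambda$. Let $\mathcal M(\alpha,\Lambda)$ be the set of laws that satisfy Assumption~\ref{ass} and have $\mu\in\cH(\alpha,\Lambda)$. Throughout, $n$ is sufficiently large. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$, the number of trees, or the policy.

\subsection{Honest split policies}

At each node a uniformly random mask of $m$ coordinates is offered, where $1\le m\le d$. The policy either stops, or cuts the cell along an offered coordinate at any point of the closed side. A cut at an endpoint changes nothing and amounts to waiting for the next mask. Growth must end almost surely. Every finite axis-aligned tree is therefore feasible, at an expected cost of $d/m$ masks per split.

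\begin{definition}[Honest policy]\label{def}
An honest policy $\pi$ draws a seed $\Theta$ independently of $\cD$. The seed contains the masks and an estimation set $\cI\subset\{1,\dots,n\}$. The partition is a measurable function of $\Theta$ and $\{(X_i,Y_i):i\notin\cI\}$. With $C(x)$ denoting the leaf that contains $x$, the tree predicts
\[
\hat\mu(x)=\frac{\sum_{i\in\cI}Y_i\one\{X_i\in C(x)\}}{\sum_{i\in\cI}\one\{X_i\in C(x)\}},\qquad 0/0:=0.
\]
The policy is \emph{open-loop} if $\cI$ always lies in a nonrandom set $\cI_0$ and the partition uses no observation in $\cI_0$.
\end{definition}

Population CART and all midpoint policies of \citet{mfll} are open-loop. So are their empirical score-window forests, whose trees share one division of the sample. The convention for empty leaves is also theirs. Table~\ref{tab:dict} lists the control objects that become available without the open-loop restriction.

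\begin{table}[ht]
\centering\small
\caption{Honest forests as a feedback system.}\label{tab:dict}
\begin{tabular}{lll}
\toprule
Forest component & Control object & Role\\
\midrule
Estimation set $\cI$ & Information constraint & Hides the tree's own noise\\
Other observations & Measurement & Reveal the noise of other trees\\
Last split on a branch & Actuator & Shifts two neighboring predictions\\
Local slope of $\mu$ & Actuator gain & Limits the noise that can be cancelled\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The ensemble objective and its value}

A forest averages $B$ trees with independent seeds. Let $\bar\mu=\E[\hat\mu\mid\cD]$ be the infinite forest. The trees are independent given $\cD$, so the MSE is
\[
\cJ_{n,B}(\pi)=\frac1B\,\Phi(\pi)+\frac{B-1}B\,\Psi(\pi),\qquad
\Phi(\pi)=\E\|\hat\mu-\mu\|^2,\quad \Psi(\pi)=\E\|\bar\mu-\mu\|^2 .
\]
Since $\Psi\le\Phi$, we have $\max\{\Psi,\Phi/B\}\le\cJ_{n,B}\le\Psi+\Phi/B$.

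\begin{theorem}[Value of the honest ensemble-design problem]\label{thm:main}
Fix $s\ge1$, $\alpha>2$ and $\Lambda\ge1$, and let
\begin{equation}\label{eq:r}
r=\min\Big\{\frac{2\alpha}{2\alpha+s},\ \frac5{s+4},\ \frac4{s+2}\Big\}.
\end{equation}
For every mask size and every $B\ge n^{r/2}$,
\[
(n\log n)^{-r}\ \lesssim\ \inf_{\pi\ \mathrm{honest}}\ \sup_{\mathcal M(\alpha,\Lambda)}\cJ_{n,B}(\pi)\ \lesssim\ (\log n)^{2s+6}\,n^{-r}.
\]
The lower bound holds for all $B\ge1$.
\end{theorem}

The first term in \eqref{eq:r} is the minimax exponent over all estimators \citep{stone}. The other two are specific to honest forests. All three exceed the second-order exponent $4/(s+4)$.

\section{Two obstructions for every honest policy}\label{sec:lower}

In this section $X$ is uniform, $\mu$ is bounded, and $\varepsilon$ is independent of $X$ with mean zero and variance $\sigma^2\in(0,\infty)$. The law is fixed, so the policy may depend on it.

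For a leaf $C$, let $|C|$ be its volume and $D_C$ its longest side among the coordinates in $S$. Write $\phi_C$ for the mean of a function $\phi$ on $C$, and $\eta_C=(1-|C|)^{|\cI|}$ for the probability that $C$ is empty. The conditional bias of the tree, with the sign reversed, is
\[
b(x)=\mu(x)-(1-\eta_{C(x)})\,\mu_{C(x)} .
\]

\begin{lemma}[Signal test and noise test]\label{lem:tests}
Every honest policy satisfies the following.
\begin{enumerate}
\item[(i)] For each nonrandom square-integrable $\phi$,
\[
\E\sum_C|C|\big\{\Cov(\mu,\phi\mid C)+\eta_C\,\mu_C\,\phi_C\big\}\le\|\phi\|\,\Psi^{1/2}.
\]
\item[(ii)] Let $\Omega$ be a measurable set, $w>0$, and $Z(x)=\sum_{i\notin\cI}\varepsilon_i\one\{\|X_{i,S}-x_S\|_\infty\le w\}$. Then
\[
\sigma^2\,\E\int_\Omega\Big(1-\eta_{C(x)}-\frac{D_{C(x)}^2}{w^2}\Big)dx
\le\sigma\{n(2w)^s|\Omega|\,\Psi\}^{1/2}+\E\int_\Omega bZ\,dx .
\]
For an open-loop policy the last term can be dropped.
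\end{enumerate}
\end{lemma}

Part (i) forces an accurate forest to have small leaves. Part (ii) says that small leaves admit noise, which must either appear in the risk or be offset by the trees' bias. The last term in (ii) measures this feedback.

Call $\mu\in C^1$ \emph{nondegenerate} if all its $s$ partial derivatives are nonzero at some common point.

\begin{theorem}[A forest can at most square the tree rate]\label{thm:square}
If $\mu$ is nondegenerate, every honest policy has
\[
\Phi\gtrsim n^{-2/(s+2)}\qquad\text{and}\qquad\Psi\gtrsim n^{-4/(s+2)} .
\]
Every open-loop policy has $\Psi\gtrsim n^{-4/(s+4)}$.
\end{theorem}

Feedback works through the slope of $\mu$, so it is weakest where the gradient vanishes. This gives the second obstruction.

\begin{theorem}[Ridge obstruction]\label{thm:ridge}
Let $\varepsilon$ be standard normal and let $\mu=\beta(s^2-u^2)$, where $\beta>0$ and $u(x)=\sum_{j\in S}(x_j-\half)$. Every honest policy has $\Psi\gtrsim(n\log n)^{-5/(s+4)}$.
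\end{theorem}

To see where the exponent comes from, take a layer of thickness $t$ around the crest $u=0$. Leaving it unresolved costs $t^5$. Since the crest is oblique, resolving it takes about $t^{1-s}$ boxes, whose uncancelled noise costs $t^{1-s}/n$. The two costs balance at $t=n^{-1/(s+4)}$.

\section{A noise-cancelling feedback policy}\label{sec:policy}

The policy takes as input a reference function $f\in C^2([0,1]^s)$ and a tolerance $\delta\in[0,1]$. Later $f$ will be a pilot estimate. It affects only the partitions, and only coordinates in $S$ are split. The construction has three stages.

\subsection{Cubes with two controllable directions}

For a dyadic cube $M\subset[0,1]^s$ of side $L$, put
\[
g_j=\sup_M|\partial_jf|,\qquad \gamma_j=\sum_{k=1}^s\sup_M|\partial_k\partial_jf|,\qquad A_j=Lg_j+L^2\gamma_j .
\]
The two directions with the largest $A_j$ are \emph{leading}. Ties are broken by index, and for $s=1$ the only direction is leading. Direction $j$ is \emph{unstable} if
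\begin{equation}\label{eq:unstable}
g_j<2L\gamma_j\qquad\text{and}\qquad nL^sA_j^2>1 .
\end{equation}
Starting from $[0,1]^s$, divide a cube into its $2^s$ children whenever a leading direction is unstable. This ends, because \eqref{eq:unstable} implies $9nL^{s+4}\gamma_j^2>1$.

On each terminal cube, relabel the coordinates so that $A_1\ge A_2\ge\cdots$ and the leading directions come first. Set $A_2=0$ if $s=1$. Define
\[
\omega=\frac{\max\{s-2,0\}}{s+2},\qquad z_M=1+nL^sA_2^2,\qquad \cC_n(f)=\sum_{M\ \mathrm{terminal}}z_M^\omega .
\]
The quantity $\cC_n(f)$ will act as the effective number of parameters of the forest.

\begin{proposition}[Complexity of smooth functions]\label{prop:count}
If $\alpha>2$, then $\cC_n(f)\lesssim n^{1-r}(\log n)^2$ uniformly over $f\in\cH(\alpha,\Lambda)$.
\end{proposition}

\subsection{Random graded grids}

Let $V=\lceil\log_2n\rceil+1$. Draw independent $\xi_1,\dots,\xi_s$ from a fixed Lipschitz density on $\mathbb R$ supported in $[1/4,3/4]$. Rescale a terminal cube $M$ to $[0,1]^s$, and cut coordinate $j$ at
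\[
2^{-i}\xi_j\qquad\text{and}\qquad1-2^{-i}(1-\xi_j),\qquad i=0,\dots,V-1 .
\]
This gives $V$ intervals on each side of $\xi_j$. On the left, the interval with right endpoint $2^{-i}\xi_j$ has \emph{scale} $2^{-i}$. Scales on the right are defined by symmetry. Before rescaling, an interval of scale $t$ has length between $Lt/8$ and $Lt$.

A \emph{block} $W$ is a product of such intervals. It is labeled by a corner of $M$ and scales $t_1,\dots,t_s$. Let $W^*\supset W$ be the nonrandom box at that corner with sides $Lt_j$. Define the tolerances
\begin{equation}\label{eq:tol}
\delta_M=(\log n)^2\Big(\delta^2+\frac{z_M^\omega}{nL^s}\Big)^{1/2},\qquad
\delta_W=\frac{\delta_M}{(t_1\cdots t_s)^{1/2}},
\end{equation}
so that $\delta_W^2|W^*|=\delta_M^2|M|$.

A block with $\delta_W>1$ becomes a leaf. This includes every block that touches the boundary of $M$, since $2^{-(V-1)}\le1/n$. The other blocks are \emph{active}. An active block is divided into a grid of congruent \emph{cells}, with
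\begin{equation}\label{eq:K}
K_j=\max\big\{1,\lceil(t_jA_j/\delta_W)^{1/2}\rceil\big\}
\end{equation}
cells along direction $j$. Set $K_2=1$ if $s=1$. Neither $\delta_W$ nor $K_j$ depends on $\xi$.

\subsection{Feedback through the last split}

A \emph{sheet} consists of the $K_1K_2$ cells of an active block that share their sides in directions $3,\dots,s$. The policy treats each sheet separately. A \emph{domino} $e$ is the union of two adjacent cells $e^-$ and $e^+$ of the sheet. Let $j(e)\in\{1,2\}$ be its direction, and let $\chi_e$ be the vector on the sheet equal to $1$ at $e^-$, to $-1$ at $e^+$, and to $0$ elsewhere. For a vector $v$ on the sheet, $\operatorname{av}(v)$ is the constant vector with the same mean.

\begin{lemma}[Routing on a sheet]\label{lem:flux}
There are vectors $G_e$, depending only on $(K_1,K_2)$, such that for all $v$,
\[
\sum_e\langle G_e,v\rangle\chi_e=v-\operatorname{av}(v),\qquad\text{and}\qquad
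\|G_e\|_2^2\lesssim\frac{K_{j(e)}^2\log(2K_1K_2)}{K_1K_2}.
\]
\end{lemma}

Thus any error with mean zero can be removed by transfers between neighbors. On a square sheet with independent errors, each transfer exceeds a single error by only a logarithmic factor. This is why two directions suffice.

Divide the sample into $V$ fixed folds of size $\lfloor n/V\rfloor$, indexed modulo $V$. For a cell or domino $C$, let $c_C$ be its center. Let $\rho^k_C$ be the average of $Y_i-f(X_i)$ over the observations of fold $k$ in $C$, or zero if there are none. Put $\Delta_e=f(c_{e^+})-f(c_{e^-})$, which is nonzero by Lemma~\ref{lem:geom} below. For a vector $a=(a_e)$, define the affine maps
\begin{equation}\label{eq:maps}
R_k(a)_Q=\rho_Q^k+\frac14\sum_{e\supset Q}a_e(\rho^k_e-\rho^k_Q),\qquad
T_k(a)_e=\frac12-\frac8{\Delta_e}\langle G_e,R_k(a)\rangle ,
\end{equation}
where $Q$ ranges over the cells of the sheet. If each domino is a leaf with probability $a_e/4$, then $R_k(a)$ is the mean residual that fold $k$ puts into the prediction. The probabilities $T_k(a)$ are designed to offset it. Writing $\half$ for the constant vector, set
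\begin{equation}\label{eq:ak}
a^k=T_{k-1}\circ T_{k-2}\circ\dots\circ T_{k-V+1}(\half).
\end{equation}
This vector does not use fold $k$.

The policy $\pi_{f,\delta}$ grows a tree as follows.
\begin{enumerate}
\item[1)] Draw $\xi$ and a uniform fold index $k$. Let $\cI$ be fold $k$. Cut out the terminal cubes and their blocks.
\item[2)] Classify the dominoes by their direction and by the parity of the position of $e^-$ in that direction. Draw one of the four classes uniformly. In each active block, make all grid cuts except those inside the dominoes of this class.
\item[3)] Leave each of these dominoes unsplit with probability $a^k_e$, truncated to $[0,1]$. Otherwise split it into its two cells.
\end{enumerate}
Step 2 produces a product grid in each block, so the result is a tree partition. The policy is honest by \eqref{eq:ak}.

\begin{theorem}[Tracking a reference function]\label{thm:track}
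Suppose that Assumption~\ref{ass} holds, that $f$ and its first and second derivatives are bounded by $\Lambda$, and that $\|\mu-f\|_\infty\le\delta$. Put $\mathcal R=(\log n)^{2s+4}\{\delta^2+\cC_n(f)/n\}$. Then, with constants depending only on $s$ and $\Lambda$,
\[
\Psi(\pi_{f,\delta})\lesssim\mathcal R\qquad\text{and}\qquad\Phi(\pi_{f,\delta})\lesssim\mathcal R^{1/2}.
\]
\end{theorem}

The bound for the forest is the square of the bound for its trees. The trees that average fold $k+1$ cancel the noise of those that average fold $k$, and the corrections telescope around the cycle of folds. What remains is essentially one noisy average per sheet and a second-order bias.

\section{Statistical consequences under linear and smooth models}\label{sec:linear}

For many fixed regression functions, one policy minimizes both terms of the objective at once.

\begin{corollary}[Square law]\label{cor}
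Let $s\ge2$, let $X$ be uniform, and let $\varepsilon$ be independent of $X$, have positive variance and satisfy Assumption~\ref{ass}. Suppose that $\mu$ is nondegenerate and that one of the following holds:
\begin{enumerate}
\item[(a)] $\mu$ is linear;
\item[(b)] $s\ge6$ and $\mu\in\cH(3,\Lambda)$;
\item[(c)] $\mu\in C^2$, and at every point at least two partial derivatives are nonzero.
\end{enumerate}
Then, uniformly in $B\ge1$ and up to a power of $\log n$, the value $\inf_\pi\cJ_{n,B}(\pi)$ is of order
\[
\frac{n^{-2/(s+2)}}B+n^{-4/(s+2)} .
\]
In case (a) the policy needs neither $\mu$ nor $S$, and in case (b) it does not need $\mu$.
\end{corollary}

Case (a) is the sparse linear model of \citet{mfll}, with sub-Gaussian noise. The optimal risk starts at that of the best honest tree and falls like $1/B$ until it reaches the square of that risk. For $s=2$ the limit is the parametric rate, up to logarithms. By Theorem~\ref{thm:square}, every open-loop policy stays above order $n^{-4/(s+4)}$. For large $B$, population CART and all its midpoint improvements therefore lose at least a factor $n^{8/\{(s+2)(s+4)\}}$, up to logarithms.

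\section{Design map and regime guidance}\label{sec:map}

Table~\ref{tab:map} shows which term of \eqref{eq:r} is binding. Honest forests can attain the minimax exponent exactly when $\alpha\le\alpha^*(s)$, where
\[
\alpha^*(1)=\infty,\qquad\alpha^*(s)=\frac{5s}{2s-2}\quad(2\le s\le6),\qquad\alpha^*(s)=\frac{2s}{s-2}\quad(s\ge6).
\]
For example, $\alpha^*(2)=5$, $\alpha^*(6)=3$ and $\alpha^*(10)=5/2$.

\begin{table}[ht]
\centering\small
\caption{Regimes of the honest ensemble-design problem.}\label{tab:map}
\begin{tabular}{lll}
\toprule
Regime & Exponent & Binding constraint\\
\midrule
$2<\alpha\le\alpha^*(s)$ & $2\alpha/(2\alpha+s)$ & Information in the sample\\
$\alpha>\alpha^*(s)$, $2\le s\le6$ & $5/(s+4)$ & No slope along an oblique ridge\\
$\alpha>\alpha^*(s)$, $s\ge6$ & $4/(s+2)$ & Leaf noise exceeds the contrast between neighbors\\
\bottomrule
\end{tabular}
\end{table}

When depth is free, the mask size does not affect the exponent. The division of the sample does. In the settings of Corollary~\ref{cor}, fixing one division for all trees rules out the optimal rate, whatever the split rule.

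\section{Discussions}\label{sec:disc}

We have found the optimal rate of ensemble design for honest forests, together with a policy that attains it. The gain over second-order smoothing comes from dependence between one tree's splits and another tree's leaf values.

The results describe the limits of a class of estimators. Our policy uses a pilot that is already nearly minimax, so we do not claim that the forest improves on its pilot. The policy of Theorem~\ref{thm:main} uses $S$, $\alpha$ and $\Lambda$, and we have not optimized the logarithmic factors.

The lower bounds use Definition~\ref{def} as stated, including its convention for empty leaves. They do not cover Breiman's original forest, which is not honest. Nor do they cover the variant of \citet{wa} in which splits may use the covariates of the estimation sample.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

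\noindent Appendix~\ref{app:prep} states four technical lemmas. Appendix~\ref{app:main} proves the theorems and the corollary. Appendix~\ref{app:add} proves Proposition~\ref{prop:count} and all the lemmas.

\section{Technical preparation and results}\label{app:prep}

We use one moment bound repeatedly. Given the seed, the splitting data and the covariates, a nonempty honest leaf averages responses that have bounded fourth moments. Under Assumption~\ref{ass} with $\mu$ bounded, every honest tree therefore satisfies
\begin{equation}\label{eq:moment}
\E[\hat\mu(x)^4\mid\Theta,(X_i,Y_i)_{i\notin\cI}]\lesssim1 .
\end{equation}

The first three lemmas assume the conditions of Theorem~\ref{thm:track} and concern an active block $W$. Put $\nu=n|Q|/V$, where $|Q|$ is the volume of a cell of $W$.

\begin{lemma}[Geometry of an active block]\label{lem:geom}
For every value of $\xi$, the following hold.
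\begin{enumerate}
\item[(i)] $K_j\lesssim\delta_W^{-1/2}$ for all $j$, and $\nu^{-1}\lesssim K_1K_2\delta_W^2/(\log n)^3\lesssim\delta_W/(\log n)^3$.
\item[(ii)] $|\Delta_e|\ge\delta_WK_{j(e)}/96$ for every domino $e$.
\item[(iii)] If $x,y$ lie in a cell or domino with sides $l_1,\dots,l_s$, then
\[
|\partial_jf(x)|\,l_j\lesssim\delta_W^{1/2},\qquad|\partial_jf(x)|\,l_j^2\lesssim\delta_W,\qquad|f(y)-f(x)-\nabla f(x)^\top(y-x)|\lesssim\delta_W .
\]
\end{enumerate}
\end{lemma}

By (i), each cell has volume at least $1/n$. The active blocks thus contain at most $n$ cells and $2n$ dominoes in total.

\begin{lemma}[Concentration within one fold]\label{lem:fold}
Fix $\xi$, a sheet of $W$, and a fold $k$. Each of the following statements holds with probability at least $1-n^{-4}$.
\begin{enumerate}
\item[(i)] For a given vector $w$ on the sheet and a random vector $a$ independent of fold $k$,
\[
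|\langle w,R_k(0)\rangle|\lesssim\tau,\qquad|\langle w,R_k(a)-R_k(0)\rangle|\lesssim\tau\|a\|_\infty,\qquad
\tau:=\frac{\|w\|_2\sqrt{K_1K_2}\,\delta_W}{\log n}.
\]
\item[(ii)] A given cell or domino $C$ contains observations of fold $k$, and the average of $f(X_i)$ over them is $f(c_C)+O(\delta_W)$.
\end{enumerate}
\end{lemma}

Let $\E^0$ denote expectation for the tree grown with all $a_e=\half$. Put
\[
\ell_\xi(x)=\nabla f(x)^\top\E^0[c_{C(x)}-x\mid\xi]
\]
if $x$ lies in an active block, and $\ell_\xi(x)=0$ otherwise. This is the first-order error of the uncontrolled grid.

\begin{lemma}[Averaging over the grid]\label{lem:phase}
For almost every $x$, we have $|\E[\ell_\xi(x)\one\{x\in W\}]|\lesssim\delta_W\one\{x\in W^*\}$.
\end{lemma}

The last lemma is the classical sup-norm rate \citep{stone}, in the form that we need.

\begin{lemma}[Pilot]\label{lem:pilot}
There is an estimator $f$ with values in $\cH(\alpha,\Lambda)$ such that, uniformly over $\mathcal M(\alpha,\Lambda)$, $\|f-\mu\|_\infty\lesssim(\log n/n)^{\alpha/(2\alpha+s)}$ with probability at least $1-n^{-2}$.
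\end{lemma}

\section{Proofs of main results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

For the lower bound, take a uniform design and standard normal noise. In this model every estimator has maximal risk at least of order $n^{-2\alpha/(2\alpha+s)}$ over $\cH(\alpha,\Lambda)$ \citep{stone}. For small $\beta>0$, the ball contains both $\beta\sum_{j\in S}x_j$ and the function in Theorem~\ref{thm:ridge}. Since $\cJ_{n,B}\ge\Psi$, Theorems~\ref{thm:square} and~\ref{thm:ridge} give the other two terms.

For the upper bound, compute the pilot $f$ of Lemma~\ref{lem:pilot} from half of the sample, and let $\delta$ be its error bound. Apply $\pi_{f,\delta}$ to the other half. The first half never enters $\cI$, so the policy is honest. Condition on the first half. If the pilot meets its bound, Theorem~\ref{thm:track} and Proposition~\ref{prop:count} apply. If it does not, \eqref{eq:moment} bounds the risk by a constant, and this has probability $O(n^{-2})$. Hence
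\begin{equation}\label{eq:upper}
\Psi\lesssim(\log n)^{2s+6}n^{-r},\qquad\Phi\lesssim(\log n)^{s+3}n^{-r/2},
\end{equation}
which gives the claim for $B\ge n^{r/2}$.\qed

\subsection{Proof of Theorem~\ref{thm:square}}

We show that a single quantity bounds both the size of the leaves and the strength of feedback. Let
\[
T=\E\sum_C|C|\{\Var(\mu\mid C)+\eta_C\mu_C^2\}.
\]
Then
\begin{equation}\label{eq:T}
T\le\|\mu\|\Psi^{1/2},\qquad T\le\Phi,\qquad\E\|b\|^2\le T .
\end{equation}
The first bound is Lemma~\ref{lem:tests}(i) with $\phi=\mu$. The second holds because the tree is constant on $C$ and equals zero there with probability at least $\eta_C$. The third follows from $\int_Cb^2=|C|\{\Var(\mu\mid C)+\eta_C^2\mu_C^2\}$.

By nondegeneracy, there is a cube $\Omega'\subset[0,1]^s$ on which $|\mu|$ and all $|\partial_j\mu|$ are at least some $c_0>0$. Let $\Omega$ be the concentric cube of half the side. If a leaf $C$ meets $\Omega$, then $C\cap\Omega'$ has a side of length $l\gtrsim D_C$ in some direction of $S$. Along each segment in that direction, $\mu$ has variance at least $c_0^2l^2/12$. Therefore
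\[
|C|\Var(\mu\mid C)\ge\int_{C\cap\Omega'}(\mu-\mu_C)^2\gtrsim|C\cap\Omega|\,D_C^2 .
\]
Also, $c_0^2\eta_C|C\cap\Omega|\le\eta_C\int_C\mu^2\le|C|\{\Var(\mu\mid C)+\eta_C\mu_C^2\}$. Summing over the leaves gives
\[
\E\int_\Omega\big(\eta_{C(x)}+D_{C(x)}^2\big)dx\le c_1T .
\]
We have $\E Z(x)^2\le\sigma^2n(2w)^s$. Lemma~\ref{lem:tests}(ii), the Cauchy--Schwarz inequality and \eqref{eq:T} now give, for $w\le1$,
\begin{equation}\label{eq:key}
\sigma\big(|\Omega|-c_1T/w^2\big)\le\{n(2w)^s\}^{1/2}\big(\Psi^{1/2}+T^{1/2}\big).
\end{equation}

Take $w=n^{-1/(s+2)}$, so that $nw^s=w^{-2}$, and let $c_2>0$ be small. If $T\le c_2w^2$, then \eqref{eq:key} gives $\Phi\ge\Psi\gtrsim w^2$. Otherwise \eqref{eq:T} gives $\Phi\gtrsim w^2$ and $\Psi\gtrsim w^4$. The first two claims hold in both cases.

For an open-loop policy, the term $T^{1/2}$ is absent from \eqref{eq:key}. Take $w=n^{-1/(s+4)}$. If $T\le c_2w^2$, then $\Psi\gtrsim1/(nw^s)=w^4$. Otherwise $\Psi\gtrsim w^4$ by \eqref{eq:T}.\qed

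\subsection{Proof of Theorem~\ref{thm:ridge}}

We localize both tests to a layer around the crest. Let $t=\kappa(n\log n)^{-1/(s+4)}$, where $\kappa>0$ is a small constant. The implicit constants below do not depend on $\kappa$. We assume $\Psi\le t^5$ and derive a contradiction.

Put $\phi=\max\{1-u^2/t^2,0\}$ and $\Omega=\{|u|\le t/2\}$. The density of $u(X)$ is bounded, and is bounded below near zero. Hence $|\Omega|\asymp t$ and $\|\phi\|^2\lesssim t$.

Let $v_C$ be the mean of $u^2$ on a leaf $C$. For independent uniform points $X',X''$ of $C$,
\[
\Cov(\mu,\phi\mid C)=\half\,\E\big[\{\mu(X')-\mu(X'')\}\{\phi(X')-\phi(X'')\}\big].
\]
The product is nonnegative, because $\phi$ is a nondecreasing function of $\mu$. If $X'\in\Omega$ and $|u(X'')|\ge t$, it is at least $\frac9{16}\beta u(X'')^2$, and the same holds with the points exchanged. Also $\mu\ge\frac34\beta$ everywhere and $\phi\ge\frac34$ on $\Omega$. Consequently,
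\[
|C|\{\Cov(\mu,\phi\mid C)+\eta_C\mu_C\phi_C\}\ge\tfrac9{16}\beta\,|C\cap\Omega|\,(v_C-t^2+\eta_C).
\]
Lemma~\ref{lem:tests}(i) and the assumption $\Psi\le t^5$ give
\begin{equation}\label{eq:layer}
\E\int_\Omega\big(v_{C(x)}+\eta_{C(x)}\big)dx\lesssim t^3 .
\end{equation}

This has two consequences. First, $v_C\ge\Var(u\mid C)\ge D_C^2/12$. For $w=c_3t$ with a large constant $c_3$, the left side of Lemma~\ref{lem:tests}(ii) is therefore at least $|\Omega|/2$. Second, on $\Omega$ we have $|b|\le\beta(t^2+v_{C(x)}+s^2\eta_{C(x)})$, so $\E\int_\Omega|b|\lesssim t^3$.

Let $N=n(2w)^s$, which grows like a power of $n$. Given the seed and the covariates, $Z(x)$ is a centered normal variable. Its variance is a count which, given the seed, is binomial with mean at most $N$. Hence
\[
\mathbb P\big(|Z(x)|>4\sqrt{N\log n}\big)\le2n^{-4}+e^{-N/3}.
\]
Since $b$ is bounded and $\E Z(x)^2\le n$, it follows that $\E\int_\Omega|bZ|\lesssim t^3\sqrt{N\log n}+1/n$. The other term on the right of Lemma~\ref{lem:tests}(ii) is $O(t^3\sqrt N)$. Dividing that inequality by $t$ gives
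\[
1\lesssim(nt^{s+4}\log n)^{1/2}+\frac1{nt}=\kappa^{(s+4)/2}+o(1).
\]
This is false for small $\kappa$ and large $n$. Thus $\Psi>t^5$.\qed

\subsection{Proof of Theorem~\ref{thm:track}}

We first show that the feedback loop contracts, and then that its corrections telescope. Finally we average over the grid. In Steps 1 and 2, $\xi$ is fixed and we work on one sheet of an active block $W$.

\smallskip\noindent\textbf{Step 1: Stability of the loop.}
For $w=8G_e/\Delta_e$, Lemmas~\ref{lem:flux} and~\ref{lem:geom}(ii) show that the quantity $\tau$ in Lemma~\ref{lem:fold} is $O((\log n)^{-1/2})$. Let $T_k'$ be the linear part of $T_k$, and let $a$ be independent of fold $k$. Outside the exceptional events of Lemma~\ref{lem:fold}(i),
\begin{equation}\label{eq:contract}
\|T_k(\half)-\half\|_\infty\le\tfrac14,\qquad\|T_k'a\|_\infty\le\tfrac14\|a\|_\infty .
\end{equation}
Define $\tilde a^k=T_{k-1}\circ\dots\circ T_{k-V+2}(\half)$, which omits the innermost map of \eqref{eq:ak}. Then
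\[
a^{k+1}=T_k(\tilde a^k),\qquad
a^k-\tilde a^k=T'_{k-1}\cdots T'_{k-V+2}\big(T_{k-V+1}(\half)-\half\big).
\]
In each of these compositions the folds are distinct, so every map acts on a vector that is independent of its own fold. We may therefore apply \eqref{eq:contract} at every stage. Since $T_k(a)-\half=T_k(\half)-\half+T_k'(a-\half)$, induction shows that all iterates have entries in $[0,1]$. Thus no truncation occurs. Moreover,
\begin{equation}\label{eq:close}
\|a^k-\tilde a^k\|_\infty\le4^{-(V-1)}\le n^{-2}.
\end{equation}

Next apply Lemma~\ref{lem:fold}(i) with the constant vector $w=1/(K_1K_2)$, and with the indicator of each cell. Using Lemma~\ref{lem:geom}(i), we get
\begin{equation}\label{eq:small}
\|\operatorname{av}(R_k(\tilde a^k))\|_\infty\lesssim\delta_W,\qquad|\rho_C^k|\lesssim\delta_W^{1/2}.
\end{equation}
The second bound extends from cells to dominoes, since $\rho_e^k$ is a convex combination of $\rho^k_{e^-}$ and $\rho^k_{e^+}$.

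We also require Lemma~\ref{lem:fold}(ii) for all cells, dominoes and folds. Over all sheets, we have used that lemma $O(nV^2)$ times. All these conclusions therefore hold on an event $\mathcal E_\xi$ of probability at least $1-n^{-2}$.

\smallskip\noindent\textbf{Step 2: Cancellation across trees.}
Define a vector on the sheet by
\[
F(a)=\big(f(c_Q)\big)_Q+\frac18\sum_ea_e\Delta_e\chi_e .
\]
By Lemma~\ref{lem:geom}(iii), $f(c_e)-f(c_{e^\mp})=\pm\Delta_e/2+O(\delta_W)$. Hence, when each domino is a leaf with probability $a_e/4$, the mean of $f(c_{C(x)})$ for $x\in Q$ is $F(a)_Q+O(\delta_W)$.

Work on $\mathcal E_\xi$ and write $Y_i=f(X_i)+\{Y_i-f(X_i)\}$. By Lemma~\ref{lem:fold}(ii) and \eqref{eq:maps}, the mean prediction on the sheet given $(\cD,\xi,k)$ is
\[
F(a^k)+R_k(a^k)+O(\delta_W).
\]
Lemma~\ref{lem:flux} and the relation $a^{k+1}=T_k(\tilde a^k)$ give the exact identity
\[
F(a^{k+1})=F(\half)-R_k(\tilde a^k)+\operatorname{av}(R_k(\tilde a^k)).
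\]
Summing over $k$ modulo $V$ yields
\[
\frac1V\sum_k\{F(a^k)+R_k(a^k)\}
=F(\half)+\frac1V\sum_k\big\{R_k(a^k)-R_k(\tilde a^k)+\operatorname{av}(R_k(\tilde a^k))\big\}.
\]
Each summand on the right is $O(n^{-2}+\delta_W)$ by \eqref{eq:close} and \eqref{eq:small}. This is $O(\delta_W)$, because $\delta_W\ge n^{-1/2}$.

By Lemma~\ref{lem:geom}(iii), $F(\half)_Q=f(x)+\ell_\xi(x)+O(\delta_W)$ for $x\in Q$. Put $\bar\mu_\xi=\E[\hat\mu\mid\cD,\xi]$. On $\mathcal E_\xi$ and for $x\in W$, we obtain
\begin{equation}\label{eq:point}
|\bar\mu_\xi(x)-f(x)-\ell_\xi(x)|\lesssim\delta_W,\qquad|\hat\mu(x)-f(x)|^2\lesssim\delta_W .
\end{equation}
The second bound follows from \eqref{eq:small} and the fact that $f$ varies by $O(\delta_W^{1/2})$ on a leaf.

\smallskip\noindent\textbf{Step 3: Averaging and integration.}
Define the nonrandom function $H=\sum_W\delta_W\one_{W^*}$, where the sum runs over all blocks of all terminal cubes. If $x\in W$, then $H(x)\ge\delta_W\ge n^{-1/2}$.

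Both $f$ and $\ell_\xi$ are bounded. By \eqref{eq:moment} and the Cauchy--Schwarz inequality, the complement of $\mathcal E_\xi$ contributes $O(1/n)$ to the second moments below. If $x$ lies in an inactive block, these moments are $O(1)$ while $H(x)>1$. Together with \eqref{eq:point}, this gives
\[
\E\big[\{\bar\mu_\xi(x)-f(x)-\ell_\xi(x)\}^2\mid\xi\big]\lesssim H(x)^2,\qquad
\E\big[\{\hat\mu(x)-f(x)\}^2\mid\xi\big]\lesssim H(x).
\]
Lemma~\ref{lem:phase}, summed over the active blocks, gives $|\E\ell_\xi(x)|\lesssim H(x)$. Since $\bar\mu$ is the average of $\bar\mu_\xi$ over $\xi$, Jensen's inequality yields
\[
\E\|\bar\mu-f\|^2\lesssim\int H^2dx,\qquad\E\|\hat\mu-f\|^2\lesssim\Big(\int H^2dx\Big)^{1/2}.
\]
On a terminal cube $M$, the function $H$ is a sum of $(2V)^s$ terms, each with squared integral $\delta_M^2|M|$. By \eqref{eq:tol},
\[
\int H^2dx\le(2V)^{2s}\sum_M\delta_M^2|M|=(2V)^{2s}(\log n)^4\{\delta^2+\cC_n(f)/n\}\lesssim\mathcal R .
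\]
Replacing $f$ by $\mu$ costs $O(\delta^2)$, and $\delta^2\le\min\{\mathcal R,\mathcal R^{1/2}\}$.\qed

\subsection{Proof of Corollary~\ref{cor}}

Theorem~\ref{thm:square} gives the lower bound. In case (b), $r=4/(s+2)$, and \eqref{eq:upper} gives the upper bound.

In the other two cases we apply Theorem~\ref{thm:track}, enlarging $\Lambda$ if necessary. Since $1-\omega=4/(s+2)\le1$, it suffices to have a bounded number of terminal cubes and $\delta\le n^{-1/2}\log n$.

In case (a), regress $Y$ on an intercept and all $d$ covariates, using half of the sample. With probability $1-O(n^{-2})$, the normalized Gram matrix has smallest eigenvalue bounded below and all coefficient errors are $O(\sqrt{\log n/n})$. Discard the slopes smaller than $n^{-1/4}$ in absolute value. On this event the remaining variables form $S$, and the fitted function $f$ satisfies $\|f-\mu\|_\infty\le\delta:=n^{-1/2}\log n$. All $\gamma_j$ vanish, so the root cube is terminal. Apply $\pi_{f,\delta}$ to the other half. The exceptional event is handled by \eqref{eq:moment}.

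In case (c), take $f=\mu$ and $\delta=0$. By compactness, the second largest of the numbers $|\partial_j\mu(x)|$ is bounded below. Leading directions thus have $A_j\gtrsim L$, whereas unstable directions have $A_j\lesssim L^2$. Only cubes with $L\gtrsim1$ are divided.\qed

\section{Additional proofs and technical details}\label{app:add}

\subsection{Proof of Proposition~\ref{prop:count}}

We group the divided cubes by size and curvature, and count each group. Let
\[
\theta=1-r=\max\Big\{\omega,\ \frac{s-1}{s+4},\ \frac s{2\alpha+s}\Big\}.
\]
If the root is terminal, then $\cC_n(f)\lesssim n^\omega\le n^\theta$.

Otherwise each terminal cube $M'$ has a parent $M$, of side $L$, with an unstable leading direction $j$. Every $A_k$ decreases from parent to child. The second largest value on $M'$ is therefore at most $A_j\le3L^2\gamma_j$, computed on $M$. Let $\gamma$ be the power of two with $\gamma\le\gamma_j<2\gamma$. By \eqref{eq:unstable},
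\begin{equation}\label{eq:z}
1\le z_{M'}\le2nL^sA_j^2\le72\,nL^{s+4}\gamma^2 .
\end{equation}
Since $L\le1$ and $\gamma\le s\Lambda$, only $O((\log n)^2)$ triples $(j,L,\gamma)$ occur. Fix one, and put $h=\max\{L,\gamma^{1/(\alpha-2)}\}\lesssim1$. We claim that the number of parents with this triple is $O(L^{1-s}/h)$.

Let $c_4\ge1$ be a large constant. If $\gamma\le c_4L^{\alpha-2}$, then $h\lesssim L$, and the trivial count $L^{-s}$ proves the claim. So suppose that $\gamma>c_4L^{\alpha-2}$, in which case $\gamma=h^{\alpha-2}$.

On such a parent $M$ we have $|\partial_jf|\le4L\gamma$. For some $k$, the function $v=\partial_k\partial_jf$ has $\sup_M|v|\ge\gamma/s$. By Taylor's theorem, $v$ is within $O(L^{\alpha-2})\le\gamma/(8s)$ of a polynomial of bounded degree on $M$. By equivalence of norms, that polynomial has gradient at most a constant times $1/L$ times its maximum modulus. It thus keeps half of its maximum modulus on a fixed fraction of $M$. Hence a fixed fraction of $M$ lies in
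\[
E_k=\{|\partial_jf|\le4L\gamma,\ |\partial_k\partial_jf|\ge\gamma/(4s)\}.
\]

To bound $|E_k|$, take a line in direction $k$. Divide it into $O(1/h)$ segments, on each of which $v$ is within $\gamma/(16s)$ of a polynomial $P$ of bounded degree. On one segment, $E_k$ lies in $\{|P|\ge\gamma/(8s)\}$, which is a union of $O(1)$ intervals. On each of them $|v|\ge\gamma/(16s)$. There $\partial_jf$ is monotone, and the set $\{|\partial_jf|\le4L\gamma\}$ has length at most $128sL$. By Fubini's theorem, $|E_k|\lesssim L/h$. Summing over $k$ and dividing by $L^s$ proves the claim.

Each parent has $2^s$ children. Using \eqref{eq:z}, $\omega\le\theta$ and $\gamma\le h^{\alpha-2}$, the contribution of the triple to $\cC_n(f)$ is at most a constant times
\[
\frac{L^{1-s}}h\big(nL^{s+4}h^{2\alpha-4}\big)^\theta
=n^\theta\Big(\frac Lh\Big)^{(s+4)\theta-(s-1)}h^{(2\alpha+s)\theta-s}\lesssim n^\theta .
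\]
The last step holds because $L\le h\lesssim1$ and both exponents are nonnegative. Summing over the triples finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:tests}}

Let $\mathcal F$ be generated by $\Theta$ and the observations outside $\cI$. By honesty, $\E[\mu-\hat\mu\mid\mathcal F]=b$. The left side of (i) equals $\E\int b\phi=\E\int(\mu-\bar\mu)\phi$, so (i) follows from the Cauchy--Schwarz inequality.

For (ii), let $Z'$ be defined like $Z$, with the sum taken over $i\in\cI$. Then $Z+Z'$ is a function of $\cD$ alone, and its second moment is at most $\sigma^2n(2w)^s$. Thus
\[
\E\int_\Omega(\hat\mu-\mu)(Z+Z')=\E\int_\Omega(\bar\mu-\mu)(Z+Z')\le\sigma\{n(2w)^s|\Omega|\Psi\}^{1/2}.
\]
As $Z$ is $\mathcal F$-measurable, $\E[(\hat\mu-\mu)Z\mid\mathcal F]=-bZ$. Given $\mathcal F$ and all covariates, the mean of $\{\hat\mu(x)-\mu(x)\}Z'(x)$ is $\sigma^2$ times the total weight that the leaf gives to observations with $\|X_{i,S}-x_S\|_\infty\le w$. This weight is nonnegative. It equals one if the leaf is nonempty and $D_{C(x)}\le w$. Hence
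\[
\E[(\hat\mu-\mu)Z'\mid\mathcal F]\ge\sigma^2(1-\eta_{C(x)})\one\{D_{C(x)}\le w\}\ge\sigma^2\big(1-\eta_{C(x)}-D_{C(x)}^2/w^2\big),
\]
which proves (ii).

For an open-loop policy, repeat the argument with $Z$ summed over $\cI_0\setminus\cI$ only. Given $\Theta$, this sum has mean zero and is independent of $b$, so $\E[bZ]=0$.\qed

\subsection{Proof of Lemma~\ref{lem:flux}}

Let $\mathcal L=\sum_eK_{j(e)}^2\chi_e\chi_e^\top$ be the weighted Laplacian of the sheet, and let $\mathcal L^+$ be its pseudoinverse. Put $G_e=K_{j(e)}^2\mathcal L^+\chi_e$. The kernel of $\mathcal L$ consists of the constants, so
\[
\sum_e\langle G_e,v\rangle\chi_e=\mathcal L\mathcal L^+v=v-\operatorname{av}(v).
\]
For $q=(q_1,q_2)$ with $0\le q_j<K_j$, the orthonormal eigenvectors and the eigenvalues of $\mathcal L$ are
\[
\varphi_q(i_1,i_2)=\frac{c_q}{\sqrt{K_1K_2}}\prod_{j=1}^2\cos\frac{\pi q_j(i_j-\frac12)}{K_j},\qquad
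\lambda_q=\sum_{j=1}^24K_j^2\sin^2\frac{\pi q_j}{2K_j}\ge4\|q\|_2^2,
\]
where $1\le c_q\le2$. With $j=j(e)$, we have $|\langle\chi_e,\varphi_q\rangle|\le2\pi q_j/(K_j\sqrt{K_1K_2})$. Therefore
\[
\|G_e\|_2^2=K_j^4\sum_{q\ne0}\frac{\langle\chi_e,\varphi_q\rangle^2}{\lambda_q^2}
\le\frac{\pi^2K_j^2}{4K_1K_2}\sum_{q\ne0}\frac1{\|q\|_2^2}\lesssim\frac{K_j^2\log(2K_1K_2)}{K_1K_2}.
\]
This is the stated bound.\qed

\subsection{Proof of Lemma~\ref{lem:geom}}

\emph{Part (i).} Since $A_j\lesssim1$ and $\delta_W\le1$, \eqref{eq:K} gives $K_j\lesssim\delta_W^{-1/2}$. For $j\ge3$, the definition of $z_M$ and \eqref{eq:tol} give
\[
t_jA_j/\delta_W\le A_2/\delta_M\le z_M^{(1-\omega)/2}=z_M^{2/(s+2)} .
\]
Hence $\prod_{j\ge3}K_j\lesssim z_M^\omega$, which also holds trivially for $s\le2$. Now $|W|\asymp|W^*|$ and $\delta_W^2|W^*|\ge(\log n)^4z_M^\omega/n$. It follows that
\[
\frac1\nu=\frac{V\prod_jK_j}{n|W|}\lesssim\frac{VK_1K_2z_M^\omega}{n|W^*|}\lesssim\frac{K_1K_2\delta_W^2}{(\log n)^3}\lesssim\frac{\delta_W}{(\log n)^3}.
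\]

\emph{Part (ii).} Let $j=j(e)$. Then $K_j\ge2$, so $t_jA_j>\delta_W\ge(nL^s)^{-1/2}$ and $t_jA_j\ge\delta_WK_j^2/4$. In particular, the second condition in \eqref{eq:unstable} holds. Since $j$ is leading and $M$ is terminal, the first must fail, so $g_j\ge2L\gamma_j$. The oscillation of $\partial_jf$ on $M$ is at most $L\gamma_j$. Thus $|\partial_jf|\ge g_j/2\ge A_j/(3L)$ on $M$. The centers of $e^-$ and $e^+$ are at least $Lt_j/(8K_j)$ apart, and so
\[
|\Delta_e|\ge t_jA_j/(24K_j)\ge\delta_WK_j/96 .
\]

\emph{Part (iii).} We have $l_j\le2Lt_j/K_j$ and $t_jA_j\le\delta_WK_j^2$. Hence $|\partial_jf|\,l_j\le2\delta_WK_j$. The first two bounds follow from (i) and from $l_j\le2/K_j$. Also $L^2|\partial_j\partial_kf|\le\min\{A_j,A_k\}\le\sqrt{A_jA_k}$, so $|\partial_j\partial_kf|\,l_jl_k\le4\delta_W$. Taylor's theorem gives the third bound.\qed

\subsection{Proof of Lemma~\ref{lem:fold}}

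By Lemma~\ref{lem:geom}(i), $\nu\gtrsim(\log n)^3$. Let $N_Q$ be the number of observations of fold $k$ in a cell $Q$. Chernoff's inequality shows that $N_Q\gtrsim\nu$ for all cells of the sheet, with probability at least $1-n^{-5}$.

\emph{Part (i).} Condition on $a$ and on covariates for which these counts are attained. Both inner products have the form $\sum_i\theta_i\{Y_i-f(X_i)\}$. By linearity we may assume $\|a\|_\infty=1$. For $X_i\in Q$, \eqref{eq:maps} gives
\[
|\theta_i|\lesssim N_Q^{-1}\sum_{Q'}|w_{Q'}|,
\]
where $Q'$ runs over $Q$ and its at most four neighbors. Hence
\[
\sum_i|\theta_i|\lesssim\|w\|_1\le\sqrt{K_1K_2}\,\|w\|_2,\qquad\sum_i\theta_i^2\lesssim\|w\|_2^2/\nu .
\]
Each residual $Y_i-f(X_i)$ is $\varepsilon_i$ plus a term of modulus at most $\delta$. By the sub-Gaussian tail bound, with probability at least $1-n^{-5}$,
\[
\Big|\sum_i\theta_i\{Y_i-f(X_i)\}\Big|\lesssim\|w\|_2\big(\sqrt{K_1K_2}\,\delta+\sqrt{\log n/\nu}\big).
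\]
The right side is $O(\tau)$, by Lemma~\ref{lem:geom}(i) and because $\delta\le\delta_W/(\log n)^2$.

\emph{Part (ii).} The density is Lipschitz and bounded below. Comparing it with its value at the midpoint of side $j$ gives $|\E[X_j-c_{C,j}\mid X\in C]|\lesssim l_j^2$. Condition on which observations fall in $C$, and apply Hoeffding's inequality. With the required probability, the mean of their $j$th coordinates is $c_{C,j}+O(l_j^2+l_j\sqrt{\log n/\nu})$ for every $j$. Since $\log n/\nu\lesssim\delta_W$, expanding $f$ at $c_C$ and using Lemma~\ref{lem:geom}(iii) proves the claim.\qed

\subsection{Proof of Lemma~\ref{lem:phase}}

The expectation vanishes unless $x\in W^*$. Rescale $M$ to the unit cube, let $y$ be the image of $x$, and assume by symmetry that the corner of $W$ is the origin.

Under $\E^0$, the set of unsplit dominoes is independent of $\xi$, so we may condition on it. Then $W$ has at most $\prod_kK_k$ leaves. Each has the form $\prod_k[p_k\xi_k,q_k\xi_k]$ with nonrandom coefficients satisfying
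\[
t_k/2\le p_k<q_k\le t_k,\qquad q_k-p_k\le t_k/K_k .
\]
Let $\psi$ be the density of $\xi_k$. The substitution $v=y_k/\xi_k$ gives
\begin{align*}
\mathbb P(p_k\xi_k\le y_k\le q_k\xi_k)&=\int_{p_k}^{q_k}\psi\Big(\frac{y_k}v\Big)\frac{y_k}{v^2}\,dv\lesssim\frac1{K_k},\\
\E\Big[\Big(\frac{p_j+q_j}2\,\xi_j-y_j\Big)\one\{p_j\xi_j\le y_j\le q_j\xi_j\}\Big]&=\int_{p_j}^{q_j}\Big(\frac{p_j+q_j}2-v\Big)\psi\Big(\frac{y_j}v\Big)\frac{y_j^2}{v^3}\,dv .
\end{align*}
In the second integral, the first factor integrates to zero. The remaining factor has Lipschitz constant $O(t_j^{-2})$ in $v$, because $\psi$ is Lipschitz and supported in $[1/4,3/4]$. The integral is therefore $O((q_j-p_j)^3/t_j^2)=O(t_j/K_j^3)$.

The $\xi_k$ are independent. Multiplying over coordinates and summing over leaves gives, in the original scale,
\[
\big|\E^0[(c_{C(x),j}-x_j)\one\{x\in W\}]\big|\lesssim Lt_j/K_j^2 .
\]
Finally, $L|\partial_jf(x)|\le A_j$ and $t_jA_j/K_j^2\le\delta_W$. Summing over $j$ proves the lemma.\qed

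\subsection{Proof of Lemma~\ref{lem:pilot}}

Divide $[0,1]^s$ into cubes of side $h\asymp(\log n/n)^{1/(2\alpha+s)}$. On each, fit by least squares a polynomial of degree $\lceil\alpha\rceil-1$, using the monomials of the rescaled cube. Since $nh^s$ grows like a power of $n$, Bernstein's inequality, the sub-Gaussian tail bound and a union bound give the following with probability at least $1-n^{-2}$.
\begin{itemize}
\item Every cube contains $O(nh^s)$ observations.
\item Every Gram matrix has smallest eigenvalue at least a constant times $nh^s$.
\item Every inner product of a monomial with the noise is $O(\sqrt{nh^s\log n})$.
\end{itemize}
On each cube, $\mu$ is within $O(h^\alpha)$ of a polynomial of this degree. The fit thus has uniform error $O(h^\alpha+\sqrt{\log n/(nh^s)})$, which is at most $c_5h^\alpha$ for a constant $c_5=c_5(s,\alpha,\Lambda)$.

Fix a sequence that is dense in $\cH(\alpha,\Lambda)$ for the uniform norm. Let $f$ be its first member within $2c_5h^\alpha$ of the fit, or zero if there is none. On the event above, such a member exists and $\|f-\mu\|_\infty\le3c_5h^\alpha$.\qed

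\end{document}
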